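# Locally minimax regression estimation for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the regression function of one component of a mixture with known varying concentrations can be estimated at a point. The concentrations are arbitrary. The regressor lies in $[0,1]$, and its densities in the components are bounded but otherwise arbitrary and unknown. The target function is Hölder of unknown order $\beta\in[1,B]$, with known bounds on its norm and on the conditional second moment of the response. For confidence levels at least $1-1/n$ we find, up to constant factors, the minimax error over the regressor densities that interval counts cannot distinguish from the true ones. A single estimator without a bandwidth attains this error at all points simultaneously. Two-component examples show that the rate at a boundary depends on the supply of nearly pure observations, that the modified local linear estimator can lose a power of $n$ for every deterministic bandwidth $h_n\le1$, and that ignorance of the regressor densities can cost a power of $n$.

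**Keywords** Nonparametric regression, mixture with varying concentrations, boundary effect, local minimax risk, adaptive estimation

## 1 Introduction

In a mixture with varying concentrations (MVC), the subpopulation of each subject is unobserved, but its probabilities are known and change from subject to subject [16]. Dychko and Maiboroda [5] adapted the Nadaraya–Watson estimator to such data. Horbunov and Maiboroda introduced a modified local linear estimator (mLLE) [10] and proved its consistency [11] and asymptotic normality [12]. The theorem of [11] requires a nondegenerate Gram matrix of concentrations and a regressor density that is continuous and positive at the point. It therefore does not cover the boundary points that motivate local linear fitting. Bandwidth choice at such points is posed in [11] as an open problem.

In homogeneous samples, local linear fitting adapts to the design [6] and to boundaries [3]. Adaptive rates for regularly varying design densities are given in [9], and local rates for Lipschitz regression under a doubling condition in [18]. In these settings the statistician sees where the observations on the target curve lie. In a mixture they are hidden among the observations of other components. Minimax results for related mixture models concern integrated error in density estimation [7] or two-component regression with symmetry and parametric restrictions [21].

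We determine the order of the local minimax error at every point, for all concentrations and all bounded regressor densities, at confidence levels at least $1-1/n$. The smoothness and moment assumptions are stated in Section 2. The other components may have arbitrary bounded regression functions, as in [11]. In general the answer differs from the error attainable with known regressor densities.

Several known ideas are used. Moduli of continuity come from [4], weights chosen by a saddle-point problem from [13], and comparison with the minimax risk over a neighborhood from work such as [8]. Estimated weights for known mixing probabilities appear in [15]. We also use Hellinger-type tests in the spirit of [1], the truncation of Catoni [2], multiscale constraints as in [17], and Lepski's principle [14].

Section 2 describes the model and Section 3 the estimators. Optimality is proved in Section 4. Section 5 evaluates the optimal error, in particular at boundary points and for singular Gram matrices. Section 6 concludes.

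## 2 Regression mixture

Let $(\kappa_j,X_j,Y_j)$, $j=1,\dots,n$, be independent, with $n\ge26$. Only $(X_j,Y_j)$ is observed. The concentrations $p_j^k=\mathbf P(\kappa_j=k)$, $1\le k\le M$, are known and form the vector $\mathbf p_j$. Given $\kappa_j=k$, the distribution of $(X_j,Y_j)$ does not depend on $j$, and $X_j$ has a density $f^{(k)}$ on $[0,1]$. We assume

$$Y_j=g^{(\kappa_j)}(X_j)+\varepsilon_j,\qquad \mathbf E[\varepsilon_j\mid X_j,\kappa_j]=0,\qquad \mathbf E[Y_j^2\mid X_j,\kappa_j]\le1.\tag{1}$$

Thus $|g^{(k)}|\le1$. The function to be estimated is $g^{(m)}$.

A *design* is a vector $\mathbf f=(f^{(1)},\dots,f^{(M)})$ of probability densities on $[0,1]$ bounded by $n$. Fixed bounded densities form a design for all large $n$. We write $\mathbf f(I)=\int_I\mathbf f$.

Fix an integer $B\ge2$. For $\beta\in[1,B]$ put $r=\lceil\beta\rceil-1$. Let $\|\varphi\|_\beta$ be the largest of the numbers $\sup|\partial^i\varphi|$, $0\le i\le r$, and the Hölder constant of order $\beta-r$ of $\partial^r\varphi$ on $[0,1]$. The balls $H^\beta=\{\|\varphi\|_\beta\le1\}$ decrease as $\beta$ grows. Let $\mathcal M(\mathbf f,\beta)$ be the set of models (1) with design $\mathbf f$ and $g^{(m)}\in H^\beta$. Other known bounds on the norm and the moment reduce to these by rescaling $Y$.

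The confidence level is $1-e^{-\tau}$, where $\tau\ge\ln n$. Unless stated otherwise, the positive constants $c,C,A,A_1,A_2$ depend only on $M$ and $B$. Products and inequalities of vectors are entry-wise, a dot denotes the inner product, $\mathbf e_k$ is the $k$-th unit vector, and $0/0=0$.

Divide $[0,1]$ into $n^2$ equal *bins*. A *run* is a union of consecutive bins.

## 3 Estimators

### 3.1 The modified local linear estimator

Let $\mathbf\Gamma_n=n^{-1}\sum_j\mathbf p_j\mathbf p_j^T$ be invertible and let $a_j^*$ be the $m$-th entry of $\mathbf\Gamma_n^{-1}\mathbf p_j$. Then $n^{-1}\sum_ja_j^*p_j^k=\mathbf 1\{k=m\}$. The mLLE at $x_0$ is the intercept $b_0$ in the solution of

$$\sum_ja_j^*K\Big(\frac{X_j-x_0}h\Big)(X_j-x_0)^i\big(Y_j-b_0-b_1(X_j-x_0)\big)=0,\qquad i=0,1.\tag{2}$$

We will replace these two equations by a system of linear inequalities whose weights depend on $x$ and are learned from the data.

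### 3.2 The moduli

For $\mathbf u,\mathbf u'\in\mathbb R_+^M$ and a vector $\mathbf v$ with $v^k=0$ whenever $u^k=0$, put

$$D(\mathbf u,\mathbf v)=\sum_{j=1}^n\frac{(\mathbf p_j\cdot\mathbf v)^2}{\mathbf p_j\cdot\mathbf u},\qquad\Delta(\mathbf u,\mathbf u')=D(\mathbf u+\mathbf u',\mathbf u-\mathbf u').\tag{3}$$

The function $D$ decreases in $\mathbf u$, and $\sqrt{D(\mathbf u,\cdot)}$ is a seminorm. Since $D$ is jointly convex and homogeneous of degree one,

$$D\Big(\int\mathbf u,\int\mathbf v\Big)\le\int D(\mathbf u,\mathbf v).\tag{4}$$

The partial derivatives of $(s-t)^2/(s+t)$ are bounded by 3. So $\Delta$ changes by at most $3n\delta$ if the entries of one argument change by at most $\delta$.

For a measurable $\boldsymbol\eta:[0,1]\to[-1,1]^M$ let $Q_{\mathbf f}(\boldsymbol\eta)=\int_0^1D(\mathbf f,\boldsymbol\eta\mathbf f)\,dx$. It measures how much the sample changes when the regression functions are perturbed by $\boldsymbol\eta$. For $t>0$ define

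$$\omega_t(\mathbf f)=\sup\{\eta^m(x_0):\ \eta^m\in H^\beta,\ Q_{\mathbf f}(\boldsymbol\eta)\le t\}.\tag{5}$$

Let $N(\mathbf f)$ be the set of designs $\mathbf w$ such that $\Delta(\mathbf f(I),\mathbf w(I))\le A\tau$ for every run $I$. The constant $A$ is fixed in Lemma 2. These are the designs whose interval counts agree with those of $\mathbf f$ up to sampling error. A bin has mass at most $1/n$, so the same inequality holds for all intervals with $A\tau+12$ on the right. Our benchmark is

$$\Omega(\mathbf f)=\sup_{\mathbf w\in N(\mathbf f)}\omega_\tau(\mathbf w).\tag{6}$$

The dependence on $x_0$ and $\beta$ is suppressed.

Scaling gives $\omega_{Lt}\le\sqrt L\,\omega_t$ for $L\ge1$. We will also use the implication

$$\varphi\in H^\beta,\quad|\varphi|\le|\eta^m|+e,\quad Q_{\mathbf w}(\boldsymbol\eta)\le t,\quad n\int e^2w^{(m)}\le t\quad\Longrightarrow\quad|\varphi(x_0)|\le2\omega_t(\mathbf w).\tag{7}$$

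To see it, write $\varphi=\theta\eta^m+e'$ with functions $|\theta|\le1$ and $|e'|\le e$. By the triangle inequality, $(\theta\boldsymbol\eta+e'\mathbf e_m)/2$ and its negative are admissible in (5).

### 3.3 A confidence set for the design

Let $\mathcal G=\{0,1/n,\dots,1\}^M$. For a partition $S_1,S_2$ of the subjects, let $D_i$ and $\Delta_i$ be the sums (3) restricted to $S_i$.

**Lemma 1.** *There is a partition, depending only on the concentrations, such that $D(\mathbf u,\mathbf v)\le4D_i(\mathbf u,\mathbf v)+C|\mathbf u|_\infty\ln n$ for $i=1,2$ and all $|\mathbf v|\le\mathbf u$.*

**Proof.** By homogeneity let $|\mathbf u|_\infty=1$. Then $D(\mathbf u,\mathbf v)=\Delta(\frac{\mathbf u+\mathbf v}2,\frac{\mathbf u-\mathbf v}2)$. Rounding both arguments to $\mathcal G$ changes $\Delta$ and $\Delta_i$ by at most 6.

For a pair in $\mathcal G^2$, the terms $t_j$ of $\Delta$ lie in $[0,1]$. Assign the subjects by fair coin tosses. Since $(1+e^{-t})/2\le e^{-t/4}$ on $[0,1]$, we have $\mathbf E\exp(\Delta/4-\Delta_i)\le1$. By Markov's inequality and a union bound, with positive probability $\Delta/4-\Delta_i\le C\ln n$ for all pairs and both $i$. □

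Fix such a partition. Let $\hat{\mathcal C}$ be the polytope of designs $\mathbf w$, constant on bins, such that

$$\Big|\sum_{j\in S_1}\sigma_j\big(\mathbf 1\{X_j\in I\}-\mathbf p_j\cdot\mathbf w(I)\big)\Big|\le\frac12\sum_{j\in S_1}\sigma_j^2\,\mathbf p_j\cdot\mathbf w(I)+A_1\tau\tag{8}$$

for all runs $I$ and all sequences $\sigma_j=\frac{\mathbf p_j\cdot(\mathbf b-\mathbf b')}{\mathbf p_j\cdot(\mathbf b+\mathbf b')}$ with $\mathbf b,\mathbf b'\in\mathcal G$. Let $\mathbf f^\flat$ be obtained by averaging $\mathbf f$ over each bin.

**Lemma 2.** *For suitable $A_1$ and $A$, with probability at least $1-e^{-\tau}/2$ we have $\mathbf f^\flat\in\hat{\mathcal C}\subset N(\mathbf f)$.*

**Proof.** If $Z$ is Bernoulli with mean $q$ and $|\sigma|\le1$, then $\mathbf Ee^{\pm\sigma(Z-q)/2}\le e^{q\sigma^2/4}$. So $\mathbf f^\flat$ violates a given inequality (8) with probability at most $2e^{-A_1\tau/2}$. There are at most $n^4(n+1)^{2M}$ inequalities. Hence, for large $A_1$, the event $\mathbf f^\flat\in\hat{\mathcal C}$ has the stated probability.

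On this event take $\mathbf w\in\hat{\mathcal C}$ and a run $I$. Let $\mathbf b,\mathbf b'\in\mathcal G$ be roundings of $\mathbf f(I),\mathbf w(I)$. Combining (8) for $\mathbf f^\flat$ and $\mathbf w$ gives

$$\Delta_1(\mathbf b,\mathbf b')-2\le\tfrac12\Delta_1(\mathbf b,\mathbf b')+1+2A_1\tau.$$

Thus $\Delta_1(\mathbf f(I),\mathbf w(I))\le C\tau$, and Lemma 1 completes the proof. □

### 3.4 The estimating inequalities

Let $\bar g(x)$ denote the value of a function $g$ at the left end of the bin containing $x$. A *profile* is a function $\psi$ with the following properties:

- It vanishes outside at most $2B$ disjoint runs.
- On each of these runs, $1/n\le|\psi|\le1$ and $\psi=\bar P$ for a polynomial $P$ of degree less than $B$ with coefficients in $n^{-1}\mathbb Z\cap[-1,1]$.

There are at most $n^C$ profiles, and each has total variation at most $C$.

Consider weights $a=(a_j(x))_{j\in S_2}$ that are constant on bins. Put $c^k(x)=\sum_{j\in S_2}a_j(x)p_j^k$ and

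$$G_\psi(a,\mathbf w)=\int_0^1\Big[c^m\psi\,w^{(m)}-4\sum_{k\ne m}|c^k|\,w^{(k)}-A_2\sum_{j\in S_2}a_j^2\;\mathbf p_j\cdot\mathbf w\Big]dx.\tag{9}$$

The three terms represent the signal, the bias due to other components, and the variance. The constant $A_2$ is fixed in (11).

Call $\psi$ *detectable* if some $a$ satisfies $\min_{\mathbf w\in\hat{\mathcal C}}G_\psi(a,\mathbf w)>A_2\tau$. For each detectable $\psi$ fix such weights, and set them to zero on the bins where $c^m\psi\le0$. This does not decrease $G_\psi$. Let $\chi(t)=\operatorname{sign}(t)\ln(1+|t|+t^2/2)$ and

$$T_\psi(g)=\sum_{j\in S_2}\Big[\chi\big(a_j(X_j)Y_j\big)-\chi\big(a_j(X_j)\big)\big(\bar g(X_j)-2\psi(X_j)\big)\Big].\tag{10}$$

Define the nested convex sets

$$U_\beta=\{g\in H^\beta:\ T_\psi(g)\ge0\text{ for all detectable }\psi\}$$

and the estimator

$$\hat g_n(x)=\inf_{\beta:\,U_\beta\ne\emptyset}\ \sup_{g\in U_\beta}g(x).$$

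If $\hat{\mathcal C}$ or $U_1$ is empty, put $\hat g_n=0$. The estimator uses only the sample, the concentrations, $B$ and $\tau$.

## 4 Local minimax optimality of the estimator

**Theorem 1.** *Let the concentrations, the design $\mathbf f$ and $\beta\in[1,B]$ be arbitrary, and let $\tau\ge\ln n$. Under every model in $\mathcal M(\mathbf f,\beta)$, with probability at least $1-e^{-\tau}$, we have $g^{(m)}\in U_\beta$ and*

$$|\hat g_n(x_0)-g^{(m)}(x_0)|\le\sup_{g\in U_\beta}|g(x_0)-g^{(m)}(x_0)|\le C\,\Omega(\mathbf f)\qquad\text{for all }x_0\in[0,1].$$

**Theorem 2.** *For all concentrations, all $\mathbf f,\beta,x_0$, all $t>0$ and every estimator $\tilde g$, there is a model in $\mathcal M(\mathbf f,\beta)$ under which*

$$\mathbf P\big(|\tilde g-g^{(m)}(x_0)|\ge\omega_t(\mathbf f)/50\big)\ge e^{-t/2}/5.$$

*The model can be chosen so that $X_j$ and $\varepsilon_j$ are independent given $\kappa_j$.*

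The *local minimax error* $\mathcal R(\mathbf f)$ is the infimum of those $\delta$ for which some estimator satisfies $\mathbf P(|\tilde g-g^{(m)}(x_0)|>\delta)\le e^{-\tau}$ throughout $\bigcup_{\mathbf w\in N(\mathbf f)}\mathcal M(\mathbf w,\beta)$. That estimator may depend on $\mathbf f$ and $\beta$.

**Corollary 1.** *For $\tau\ge\ln n$ we have $\Omega(\mathbf f)/50\le\mathcal R(\mathbf f)\le C\,\Omega(\mathbf f)$. Hence $\hat g_n$ attains the local minimax error, up to a constant, at every design and every point.*

For piecewise monotone densities, the use of interval counts in $N(\mathbf f)$ matters only up to logarithms.

**Theorem 3.** *Let $\tau=\ln n$. Suppose that each $f^{(k)}$ is at most $n/2$ and has at most $L$ intervals of monotonicity. Then there is a design $\mathbf f^\circ$ such that the laws of $(X_1,\dots,X_n)$ under $\mathbf f$ and $\mathbf f^\circ$ are within $1/10$ in total variation, and*

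$$\Omega(\mathbf f)\le C_L(\ln n)^2\,\omega_1(\mathbf f^\circ).$$

**Remarks.**

1. The matrix $\mathbf\Gamma_n$ may be singular, the densities may vanish or oscillate, and $x_0$ need not lie in the support of $f^{(m)}$.

2. For known $\beta$, the envelopes of $U_\beta$ form a finite-sample confidence band.

3. Constant perturbations show that $\Omega(\mathbf f)\ge n^{-1/2}$. So the mean squared error of $\hat g_n(x_0)$ is at most $C\Omega(\mathbf f)^2$. For $\tau=\ln n$, Theorem 2 with $t=1$ shows that this is within a factor $C\ln n$ of the minimax mean squared error over $N(\mathbf f)$. A logarithmic loss from adaptation already occurs in homogeneous samples [9, 14].

4. One cannot replace $\Omega(\mathbf f)$ by $\omega_\tau(\mathbf f)$ in Theorem 1, whatever the estimator. This follows from Theorems 2 and 5(c).

The proofs use a localization lemma. Fix a smooth function $0\le\zeta\le1$ supported in $[-1/5,1/5]$, with $\zeta(0)=1$.

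**Lemma 3.** *Let $\|\varphi\|_\beta\le2$ and $\varphi(x_0)\ne0$. There are an interval $W\ni x_0$, divided into at most $2B$ subintervals (pieces), and a function $\tilde\varphi$ such that:*

*(a) $\|\tilde\varphi\|_\beta\le C$, $\tilde\varphi(x_0)=\varphi(x_0)$ and $|\tilde\varphi|\le|\varphi|\mathbf 1_W$;*

*(b) on each piece, either $|\varphi|$ is monotone or $\max|\varphi|\le3\min|\varphi|$;*

*(c) on each piece, $|\varphi-P|\le|\varphi|/10$, where $P$ is the Taylor polynomial of $\varphi$ of degree $r$ at a point $z$ of the piece.*

**Proof.** Put $K_0=40(2B)^B$ and

$$h=\max_{0\le i\le r}\big(|\partial^i\varphi(x_0)|/K_0\big)^{1/(\beta-i)}\in(0,1].$$

Let the maximum be attained at $i=l$, and let $W=[0,1]\cap[x_0-h/5,x_0+h/5]$. For $x\in W$ and $i\le r$, Taylor's formula gives

$$|\partial^i\varphi(x)-\partial^i\varphi(x_0)|\le\big(K_0(e^{1/5}-1)+2\big)h^{\beta-i}\le\tfrac12K_0h^{\beta-i}.$$

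So on $W$ we have $|\partial^i\varphi|\le\frac32K_0h^{\beta-i}$ and $|\partial^l\varphi|\ge\frac12K_0h^{\beta-l}$. By the Leibniz rule, $\tilde\varphi(x)=\varphi(x)\zeta((x-x_0)/h)$ satisfies (a).

The Taylor remainder at $z$ is at most $2|x-z|^\beta$. For (c) it thus suffices to show that $|\varphi(x)|\ge20|x-z|^\beta$ on the piece. If $l=0$, this and (b) hold with the single piece $W$ and $z=x_0$.

If $l\ge1$, Rolle's theorem shows that $\varphi$ and $\partial\varphi$ have at most $2l-1$ zeros in $W$ altogether. They divide $W$ into pieces on which $|\varphi|$ is monotone. Let $z$ be the end of a piece at which $|\varphi|$ is smallest. For $x$ in the piece, the $l$-th difference of $\varphi$ at $z$ with step $(x-z)/l$ equals $\partial^l\varphi(\xi)((x-z)/l)^l$ for some $\xi\in W$. Its absolute value is at most $2^l|\varphi(x)|$. Therefore

$$|\varphi(x)|\ge\frac{K_0h^{\beta-l}|x-z|^l}{2(2l)^l}\ge20|x-z|^\beta.\qquad\square$$

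**Proof of Theorem 1.** Condition on the observations in $S_1$ and assume the event of Lemma 2. Note that $G_\psi(a,\mathbf f)=G_\psi(a,\mathbf f^\flat)$.

*Step 1: deviations.* We have $e^{\pm\chi(t)}\le1\pm t+t^2/2$. So for independent $Z_j$,

$$\mathbf P\Big(\Big|\sum\chi(Z_j)-\sum\mathbf EZ_j\Big|>\tfrac12\sum\mathbf EZ_j^2+y\Big)\le2e^{-y}.$$

For each detectable $\psi$, apply this to $Z_j=a_j(X_j)Y_j$ and to $Z_j=a_j(X_j)\mathbf 1\{X_j\ge x\}$, where $x$ ranges over the left ends of bins. In every case $\sum\mathbf EZ_j^2\le V:=\int\sum_{j\in S_2}a_j^2\,\mathbf p_j\cdot\mathbf f$. There are at most $n^C$ such bounds. With $y=C\tau$ they all hold with probability at least $1-e^{-\tau}/2$.

For $g\in H^1$, the function $s=\bar g-2\psi$ is a linear combination of the indicators above, with absolute coefficients summing to at most $C$. Hence there is $A_2=A_2(M,B)$ such that, on this event,

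$$\Big|T_\psi(g)-\sum_k\int c^k\,(g^{(k)}-s)\,f^{(k)}\Big|\le A_2(V+\tau)\tag{11}$$

for all detectable $\psi$ and all $g\in H^1$. The value of $A_2$ does not depend on how the weights were chosen, so its use in (9) is not circular.

*Step 2: acceptance and rejection.* We have $|g^{(k)}-s|\le4$. Wherever the weights are nonzero, $c^m\psi>0$ and $|g-\bar g|\le n^{-2}\le|\psi|$.

For $g=g^{(m)}$ this gives $c^m(g^{(m)}-s)\ge c^m\psi$. By (11), $T_\psi(g^{(m)})\ge G_\psi(a,\mathbf f)-A_2\tau>0$. So $g^{(m)}\in U_\beta$. The first inequality of the theorem follows because the sets $U_\beta$ are nested.

Suppose instead that $(g-g^{(m)})/\psi\ge4$ wherever $\psi\ne0$. Then $c^m(g^{(m)}-s)\le-c^m\psi$, and so $T_\psi(g)\le-G_\psi(a,\mathbf f)+A_2\tau<0$. Consequently, if $g\in U_\beta$, no such profile $\psi$ is detectable.

*Step 3: choice of a profile.* Let $g\in U_\beta$ and $\varphi=g-g^{(m)}$, with $\varphi(x_0)\ne0$. Apply Lemma 3. On each piece, the coefficients of $P/6$ are at most $2e/6<1$ in absolute value. Round them toward zero to multiples of $1/n$, obtaining $P_1$. Then $|\bar P_1-P/6|\le\epsilon:=2B^2/n$.

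In a piece where $|\varphi|$ is monotone, keep the bins that lie in the piece and on which $|\varphi|\ge60\epsilon$. In any other piece, keep all the bins lying in it if $\min|\varphi|\ge60\epsilon$, and none otherwise. Put $\psi=\bar P_1$ on the kept bins and $\psi=0$ elsewhere.

On the kept bins $|\psi-\varphi/6|\le|\varphi|/30$, so $5\le\varphi/\psi\le8$. Thus $\psi$ is a profile, and by Step 2 it is not detectable. Moreover, $|\tilde\varphi|\le8|\psi|+e$ for a function $0\le e\le2$ that is at most $180\epsilon$ outside $6B$ bins. In particular, $n\int e^2w^{(m)}\le C$ for every design $\mathbf w$.

*Step 4: duality.* We use the minimax theorem [19]: supremum and minimum can be interchanged for a continuous concave–convex function on a product of convex sets, if the minimum is over a compact set. Since $\psi$ is not detectable, there is $\mathbf w\in\hat{\mathcal C}$ with $\sup_aG_\psi(a,\mathbf w)\le A_2\tau$. Next,

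$$G_\psi(a,\mathbf w)=\min_{\boldsymbol\eta}\int\sum_{j\in S_2}\big[4a_j\,\mathbf p_j\cdot(\boldsymbol\eta\mathbf w)-A_2a_j^2\,\mathbf p_j\cdot\mathbf w\big],$$

where $\eta^m=\psi/4$ and the other $\eta^k$ are constant on bins with values in $[-1,1]$. Interchange again and maximize over $a$. This gives an $\boldsymbol\eta$ with

$$\frac4{A_2}\int D_2(\mathbf w,\boldsymbol\eta\mathbf w)\le A_2\tau.$$

By Lemma 1, $Q_{\mathbf w}(\boldsymbol\eta)\le C\tau$. Applying (7) to $\tilde\varphi/C$, we obtain $|\varphi(x_0)|\le C\omega_\tau(\mathbf w)\le C\Omega(\mathbf f)$. The events used do not depend on $x_0$. □

**Proof of Theorem 2.** Take $\boldsymbol\eta$ admissible in (5) with $\eta^m(x_0)\ge\frac45\omega_t(\mathbf f)$. Put $b=1/40$ and $q(y)=2\cos^2(\pi y)\mathbf 1\{|y|\le1/2\}$. Define

$$q_\pm(x,y)=q\big(y\mp b\eta^m(x)\big),\qquad d=\frac{q_+-q_-}{2\eta^m}.$$

Then $|d|\le2\pi b<1/2$ and $\int d\,dy=0$.

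Consider two models with design $\mathbf f$. In component $m$, the conditional density of $Y$ is $q_\pm$, so that $g^{(m)}=\pm b\eta^m$. In component $k\ne m$, it is $\frac12\pm\eta^kd$ on $[-1,1]$. The densities $\nu_j^\pm$ of $(X_j,Y_j)$ satisfy

$$\nu_j^+-\nu_j^-=2d\;\mathbf p_j\cdot(\boldsymbol\eta\mathbf f),\qquad\nu_j^++\nu_j^-\ge\tfrac14(q_++q_-)\,\mathbf p_j\cdot\mathbf f.$$

Since $\int((\sqrt q)')^2=\pi^2$,

$$\int\frac{(q_+-q_-)^2}{q_++q_-}\,dy\le2\int(\sqrt{q_+}-\sqrt{q_-})^2dy\le8\pi^2b^2(\eta^m)^2.$$

Let $Q_j\le1$ be the $j$-th term of $Q_{\mathbf f}(\boldsymbol\eta)$. It follows that

$$H_j^2:=\int\Big(\sqrt{\nu_j^+}-\sqrt{\nu_j^-}\Big)^2\le\int\frac{(\nu_j^+-\nu_j^-)^2}{\nu_j^++\nu_j^-}\le32\pi^2b^2Q_j\le Q_j/5.$$

So the Hellinger affinity of the two samples is $\rho=\prod(1-H_j^2/2)\ge e^{-t/5}$. By Le Cam's inequality [20, Ch. 2], the two error probabilities of any test sum to at least $\rho^2/2$. Hence, under one of the models, $\tilde g$ errs by at least $b\eta^m(x_0)\ge\omega_t(\mathbf f)/50$ with probability at least $e^{-2t/5}/4$.

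It remains to make the errors independent of $X$ in the components $k\ne m$. Divide $[0,1]$ into $R$ equal cells and draw independent uniform variables $\xi_{k,i}$. Set these errors to zero. For $x$ in the $i$-th cell, let $g^{(k)}(x)$ be the $\xi_{k,i}$-quantile of the conditional density above. Each realization is a model of the required form.

Average over the $\xi_{k,i}$. The resulting law of the sample coincides with the previous one on the event that the $X_j$ lie in distinct cells. This event has probability at least $1-n^3/R$. For large $R$, some realization therefore gives the asserted bound. □

**Proof of Corollary 1.** The lower bound follows from Theorem 2 with $t=\tau$, because $e^{-\tau/2}/5>e^{-\tau}$.

For the upper bound, replace $\hat{\mathcal C}$ by the set of all designs in $N(\mathbf f)$ that are constant on bins. This set is compact and convex, and it contains $\mathbf w^\flat$ for every $\mathbf w\in N(\mathbf f)$. Steps 1–4 then bound the error by $C\Omega(\mathbf f)$ under every such $\mathbf w$. □

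**Proof of Theorem 3.** Choose $\mathbf w\in N(\mathbf f)$ and $\boldsymbol\eta$ admissible for $\omega_\tau(\mathbf w)$, with $\eta^m(x_0)\ge\Omega(\mathbf f)/2$. Apply Lemma 3 to $\varphi=\eta^m$. Replacing $\mathbf f$ by $\tilde{\mathbf f}=(1-n^{-2})\mathbf f+n^{-2}$ changes the law of the regressors by at most $1/n$ in total variation.

Split $[0,1]$ into $R\le C_L\ln n$ intervals, each lying inside or outside $W$. We can require that every $\tilde f^{(k)}$ vary by a factor at most 2 on each interval, and that $|\varphi|+1/n$ vary by a factor at most 3 on those inside $W$. On such an interval $I$ put

$$\mathbf u=\tilde{\mathbf f}(I),\qquad\mathbf u'=\mathbf w(I),\qquad\mathbf f^\circ=\tilde{\mathbf f}+s(\mathbf u'-\mathbf u)/|I|,$$

where $0<s\le1/4$. Then $\mathbf f^\circ$ is a design, $\Delta(\mathbf u,\mathbf u')\le C\tau$, and

$$s(\mathbf u+\mathbf u')\le|I|\,\mathbf f^\circ\le2(\mathbf u+\mathbf u').$$

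So the squared Hellinger distances between the laws of $X_j$ under $\tilde{\mathbf f}$ and $\mathbf f^\circ$ sum to at most $\int\Delta(\tilde{\mathbf f},\mathbf f^\circ)\le CsR\tau$.

For $I\subset W$ let $\delta=\inf_I|\varphi|$ and $\mathbf v=\int_I\boldsymbol\eta\mathbf w$. By (4), $D(\mathbf u',\mathbf v)\le\tau$. Choose $\theta\in[-1,1]$ with $\theta v^m=\delta u'^m$, and put $\mathbf v'=\theta\mathbf v/2+\delta(\mathbf u-\mathbf u')/4$. Then

$$|\mathbf v'|\le\mathbf u+\mathbf u',\qquad v'^m=\delta(u^m+u'^m)/4,\qquad D(\mathbf u+\mathbf u',\mathbf v')\le C\tau.$$

Let $\boldsymbol\eta^\circ=s\mathbf v'/(|I|\mathbf f^\circ)$ on these intervals and $\boldsymbol\eta^\circ=0$ elsewhere. Its entries are bounded by 1, its $m$-th entry is at least $s\delta/8$ on $I$, and $Q_{\mathbf f^\circ}(\boldsymbol\eta^\circ)\le CsR\tau$.

Take $s=c/(R\tau)$ so that both bounds $CsR\tau$ are at most $1/400$. The total variation distance is then at most $1/n+1/20<1/10$. Since $|\tilde\varphi|\le3(\delta+1/n)$ on $I$, (7) applied to $s\tilde\varphi/C$ gives $s\,\Omega(\mathbf f)\le C\omega_1(\mathbf f^\circ)$. □

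## 5 Evaluation of the optimal error

### 5.1 Comparison with a labelled sample

Put

$$J(\mathbf u)=D(\mathbf u,u^m\mathbf e_m)=\sum_j\frac{(p_j^mu^m)^2}{\mathbf p_j\cdot\mathbf u}\le nu^m.$$

Then $J(\mathbf f(I))$ is the squared signal-to-noise ratio for the presence of component $m$ in $I$.

For $t>0$ let $z_0=0$. Let $z_i$ be the least $z\le1$ such that $[z_{i-1},z]$ contains an interval $I$ with $J(\mathbf f(I))\ge t$, as long as such $z$ exists. This defines a finite set $Z_t=\{z_1,z_2,\dots\}$. For a finite set $Z$ let

$$\lambda(Z)=\sup\Big\{\varphi(x_0):\ \varphi\in H^\beta,\ \sum_{z\in Z}\varphi(z)^2\le1\Big\}.$$

This is the analogue of $\omega_\tau$ for ordinary Gaussian regression with $\tau$ observations at each point of $Z$.

**Theorem 4.** *Let $\det\mathbf\Gamma_n\ge c_0>0$, and let either $M=2$ or all $p_j^k\ge c_0$. There are constants, depending only on $M,B,c_0$, such that for every design and every $x_0$,*

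$$c\,\lambda(Z_{c_1\tau})\le\Omega(\mathbf f)\le C\,\lambda(Z_{C_1\tau}).$$

In words, each interval in which the component is just detectable is worth $\tau$ labelled observations. The two bounds use different constants in the detection threshold.

**Proof.** The eigenvalues of $\mathbf\Gamma_n$ lie in $[c_0,1]$, so $D(\mathbf u,\mathbf v)\ge c_0n|\mathbf v|_2^2/|\mathbf u|_\infty$. We claim that

$$D(\mathbf u,v^m\mathbf e_m)\le C\,D(\mathbf u,\mathbf v).\tag{12}$$

If all $p_j^k\ge c_0$, this follows from $\mathbf p_j\cdot\mathbf u\ge c_0|\mathbf u|_\infty$. If $M=2$, let $u^k$ be the larger entry. Then $D(\mathbf u,v^k\mathbf e_k)\le n(v^k)^2/u^k\le D(\mathbf u,\mathbf v)/c_0$, and the triangle inequality handles the other entry.

Next we show that

$$J(\mathbf u)\le8J(\mathbf u')+C\Delta(\mathbf u,\mathbf u').\tag{13}$$

Assume $u^m>0$ and put $L=\sum_j(p_j^m)^2/(\mathbf p_j\cdot(\mathbf u+\mathbf u'))$. If $\mathbf p_j\cdot\mathbf u'>3\mathbf p_j\cdot\mathbf u$, the $j$-th term of $J(\mathbf u)$ is at most $\mathbf p_j\cdot\mathbf u$, hence at most the $j$-th term of $\Delta$. The remaining terms sum to at most $4(u^m)^2L$. Finally, $(u'^m)^2L\le J(\mathbf u')$, and $(u^m-u'^m)^2L\le C\Delta$ by (12). This proves (13).

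The points of $Z_t$ divide $[0,1]$ into blocks. For $\varphi\in H^\beta$ and $\tilde\varphi$ from Lemma 3,

$$\sum_{\text{blocks}}\max\tilde\varphi^2\le C\Big(1+\sum_i\min_{[z_{i-1},z_i]}\varphi^2\Big).\tag{14}$$

Indeed, inside a monotone piece the maximum of $|\varphi|$ on a block is at most its minimum on the adjacent block in the direction of increase. Inside any other piece it is at most three times the minimum on the same block. Only a bounded number of blocks meeting $W$ are not covered by these comparisons, and each contributes at most 1.

*Upper bound.* Let $t=C_1\tau$, let $\mathbf w\in N(\mathbf f)$, and let $\boldsymbol\eta$ be admissible for $\omega_\tau(\mathbf w)$. For large $C_1$, (13) shows that each $[z_{i-1},z_i]$ contains an interval $I$ with $J(\mathbf w(I))\ge\tau$. By (12) and (4),

$$\tau\ge c\int(\eta^m)^2J(\mathbf w)\ge c\tau\sum_i\min_{[z_{i-1},z_i]}(\eta^m)^2.$$

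Now (14) with $\varphi=\eta^m$ gives $\eta^m(x_0)\le C\lambda(Z_t)$.

*Lower bound.* Let $t=c_1\tau$. By continuity, $J(\mathbf f(I))\le t$ for every subinterval $I$ of a block. We construct $\mathbf w$ by changing only $f^{(m)}$. On a block $E$ put $\mathbf u=\mathbf f(E)$ and $u^*=\sum_{k\ne m}u^k$.

If $u^m\ge u^*/M$, make no change. Then $\int_EJ(\mathbf w)\le nu^m\le CJ(\mathbf u)$.

Otherwise put $w^{(m)}=(u^m/u^*)\sum_{k\ne m}f^{(k)}\le n$ on $E$. For $M=2$, the vector $\mathbf w(x)$ is proportional to $\mathbf u$, so $\int_EJ(\mathbf w)=J(\mathbf u)$. For $p_j^k\ge c_0$, we have $\int_EJ(\mathbf w)\le n(u^m)^2/(c_0u^*)\le CJ(\mathbf u)$.

Thus $\mathbf w(E)=\mathbf f(E)$ and $\int_EJ(\mathbf w)\le Ct$ for every block. For an interval $I\subset E$, the vectors $\mathbf f(I)$ and $\mathbf w(I)$ differ only in entry $m$. Hence

$$\Delta(\mathbf f(I),\mathbf w(I))\le\max\{J(\mathbf f(I)),J(\mathbf w(I))\}\le Ct.$$

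Any interval consists of whole blocks and at most two parts of blocks. By (4), $\mathbf w\in N(\mathbf f)$ if $c_1$ is small. If $\varphi$ is admissible for $\lambda(Z_t)$, then (14) gives $Q_{\mathbf w}(\tilde\varphi\,\mathbf e_m/C)\le\tau$. So $\varphi(x_0)\le C\Omega(\mathbf f)$. □

### 5.2 The boundary effect

In the rest of Section 5, $\tau=\ln n$, $n\to\infty$, and constants may depend on all fixed parameters.

We need an interpolation fact. Let $\varphi\in H^\beta$, and let $V$ be an interval of length $h$ within distance $h$ of $x_0$. If every subinterval of $V$ of length $h/(2B)$ contains a point where $|\varphi|\le\delta$, then

$$|\varphi(x_0)|\le C(\delta+h^\beta).\tag{15}$$

This follows by Lagrange interpolation of the Taylor polynomial at $r+1$ such points, separated by at least $h/(2B)$.

The next theorem concerns a boundary of one component that is hidden in the support of another. Let

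$$M=2,\qquad m=1,\qquad p_j^2=1-p_j^1=(1-j/n)^{1/\gamma},\qquad\gamma>0.$$

Smaller $\gamma$ means more nearly pure observations of the first component. The value $\gamma=1$ gives the concentrations used in the simulations of [11].

**Theorem 5.** *Let the concentrations be as above, and let $\alpha>0$.*

*(a) Let the densities be fixed and bounded, with $f^{(1)}(x)\asymp(x-x_0)_+^\alpha$ and $f^{(2)}\asymp1$ near $x_0\in[0,1)$. Then*

$$\Omega(\mathbf f)\asymp\omega_\tau(\mathbf f)\asymp\begin{cases}(\ln n/n)^{\beta/(2\beta+1+\alpha+\alpha\gamma)},&\gamma<1,\\ n^{-\beta/(2\beta+1+2\alpha)},&\gamma=1,\\(\ln n/n)^{\beta/(2\beta+1+2\alpha)},&\gamma>1.\end{cases}$$

*(b) Let $x_0=0$, $f^{(1)}(x)=(\alpha+1)x^\alpha$, $f^{(2)}=1$, $g^{(1)}(x)=x^2/2$, and let the errors be $N(0,1/4)$, independent of $(X_j,\kappa_j)$. Consider the two models $g^{(2)}=\pm1/2$. For no deterministic bandwidths $h_n\in(0,1]$ does the mLLE with the Epanechnikov kernel have error $o_P(n^{-2/(5+2\alpha)})$ under both.*

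*(c) Let $x_0=0$ and $\gamma>1$. For each large $n$ there is a family of designs, bounded by $\alpha+2$, with the following properties. An estimator that knows the design has error $O_P(n^{-\beta/(2\beta+1+\alpha)})$, uniformly over the family and over $g^{(1)}\in H^\beta$. Any estimator that does not know the design errs by at least $cn^{-\beta/(2\beta+1+2\alpha)}$, with probability at least $1/10$, under one of these models.*

For $\gamma<1$ and $\beta=2$, parts (a) and (b) show that the mLLE loses a power of $n$ relative to $\hat g_n$.

**Proof.** (a) The matrix $\mathbf\Gamma_n$ tends to the Gram matrix of two linearly independent functions, so (12) and (13) hold. If $u^1=\theta u^2$ with $0<\theta\le1/2$, then

$$J(\mathbf u)=u^1\sum_jF(p_j^2),\qquad F(q)=\frac{\theta(1-q)^2}{\theta+(1-\theta)q}.$$

The function $F$ decreases from 1 to 0. So the sum exceeds $n\int_0^1F(q)\gamma q^{\gamma-1}dq$ by an amount in $[0,1]$. The integral is of order $\Lambda(\theta)$, where $\Lambda(\theta)$ equals $\theta^\gamma$, $\theta\ln(1/\theta)$ or $\theta$ for $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively. For $t\in\{1,\tau\}$ choose $h\to0$ with

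$$nh^{2\beta+1+\alpha}\Lambda(h^\alpha)\asymp t.$$

The perturbation $\boldsymbol\eta=ch^\beta\zeta((x-x_0)/h)\,\mathbf e_1$ has $Q_{\mathbf f}(\boldsymbol\eta)\le t$ for small $c$. Hence $\omega_t(\mathbf f)\ge ch^\beta$.

Conversely, let $t=\tau$, let $\mathbf w\in N(\mathbf f)$, and let $\boldsymbol\eta$ be admissible for $\omega_\tau(\mathbf w)$. By (4), (12) and (13), every interval $I$ satisfies $\min_I(\eta^1)^2\,J(\mathbf f(I))\le C\tau$. For $I\subset[x_0+h,x_0+2h]$ of length $h/(2B)$ we have $J(\mathbf f(I))\ge c\tau h^{-2\beta}$. So (15) gives $\Omega(\mathbf f)\le Ch^\beta$. Solving for $h$ yields the stated rates.

(b) Put $h_*=n^{-1/(5+2\alpha)}$. Suppose that the estimate is defined with probability tending to one and is $o_P(h_*^2)$ under both models. Passing to a subsequence, we may assume that $h/h_*\to\infty$ or $h=O(h_*)$. The weights $a_j^*$ are bounded.

In the first case, consider the normalized sums

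$$\frac1{nh^{1+\alpha}}\sum_ja_j^*K(X_j/h)(X_j/h)^i,\qquad\frac1{nh^{3+\alpha}}\sum_ja_j^*K(X_j/h)(X_j/h)^iY_j.$$

Their expectations are $(\alpha+1)\int_0^1K(s)s^{\alpha+i}ds$ and $\frac{\alpha+1}2\int_0^1K(s)s^{\alpha+i+2}ds$. Their variances are $O(1/(nh^{5+2\alpha}))\to0$. So $b_0/h^2$ converges in probability to the intercept of the least squares line for $s^2/2$ with weight $s^\alpha K(s)$ on $[0,1]$. This intercept is nonzero, because the residual is an orthogonal polynomial with both zeros in $(0,1)$. This contradicts $b_0=o_P(h_*^2)$.

In the second case, write $b_0=\sum\ell_jY_j$. Here $\sum\ell_j=1$ and $\ell_j=a_j^*K(X_j/h)L(X_j/h)$, where the linear function $L$ depends only on the regressors. Let $\|L\|=\max_{[0,1]}|L|$.

Realize both models with the same $\kappa_j,X_j,\varepsilon_j$. The two estimates differ by $\sum_{\kappa_j=2}\ell_j$, so $\sum_{\kappa_j=1}\ell_j\to1$ in probability. The expected number of first-component points in $[0,h]$ is $O(nh^{1+\alpha})$. Therefore $nh^{1+\alpha}$ is bounded away from zero, $nh\to\infty$, and $1/\|L\|=O_P(nh^{1+\alpha})$.

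The average $n^{-1}\sum(a_j^*)^2p_j^2$ has a positive limit. Apply the law of large numbers to $\sum(a_j^*)^2K^2(X_j/h)(X_j/h)^i$, $i=0,1,2$. With probability tending to one, $\sum\ell_j^2\ge cnh\|L\|^2$. Hence

$$1\Big/\sum\ell_j^2=O_P(nh^{1+2\alpha})=O_P(h_*^{-4}).$$

Given all $X_j$ and $\kappa_j$, the estimate is Gaussian with variance $\sum\ell_j^2/4$. So it cannot be $o_P(h_*^2)$.

(c) Start from the design $\mathbf f$ of part (b) and divide $[0,1]$ into $R$ equal cells. Regard a cell $E$ as a circle and put $\mathbf u=\mathbf f(E)$. Give the first component an arc of relative length $u^1/(u^1+u^2)$ and the second component the remaining arc, each with density $(u^1+u^2)/|E|$. The family consists of all positions of these arcs, with $R=R(n)$ sufficiently large.

If the design is known, $X_j$ reveals $\kappa_j$. Put $h=n^{-1/(2\beta+1+\alpha)}$. With probability tending to one, each of $2B$ equal parts of $[h,2h]$ contains of order $nh^{1+\alpha}$ first-component points. The least squares polynomial of degree $r$ fitted to these points then has bias and standard deviation $O(h^\beta)$ at zero.

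For the lower bound, take the two models from the first part of the proof of Theorem 2, with $t=1$ and the perturbation from (a). Replace their design by a member of the family with independent uniform positions of the arcs. On the event that the $X_j$ lie in distinct cells, the averaged law of the sample is the law under the cell-averaged design. As $R\to\infty$ with $n$ fixed, it therefore converges in total variation to the law under $\mathbf f$. Since $e^{-2/5}/4>1/10$, the assertion follows. □

### 5.3 Singular Gram matrices

**Theorem 6.** *Let the $\mathbf p_j$ be rows of a fixed matrix $\mathbf\Pi$, each row occurring at least $c_0n$ times. Let the densities be fixed and bounded. Suppose that on an interval $V\ni x_0$ of positive length, $f^{(m)}\ge c_0>0$ and $f^{(k)}=0$ for all $k$ outside a set $S$. Assume that*

$$\mathbf\Pi\mathbf v=0\ \text{ and }\ v^k\ge0\text{ for all }k\notin S\quad\Longrightarrow\quad v^m=0.\tag{16}$$

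*Then $\Omega(\mathbf f)\asymp(\ln n/n)^{\beta/(2\beta+1)}$.*

For example, take three rows proportional to $(1)_{k\le M}$, $(k)_{k\le M}$ and $(k^2)_{k\le M}$, and let $S=\{i,i+1\}$. The polynomial $(k-i)(k-i-1)$ vanishes on $S$ and is positive at the other integers, so (16) holds. Thus three concentration vectors give the classical adaptive rate for any fixed number of components, provided only two neighboring components are present on $V$.

**Proof.** Let $h=(\tau/n)^{1/(2\beta+1)}$. The perturbation $ch^\beta\zeta((x-x_0)/h)\,\mathbf e_m$ gives the lower bound.

By Farkas' lemma and (16), each of the functionals $\pm v^m$ is a linear functional of $\mathbf\Pi\mathbf v$ plus a nonnegative combination of the $v^k$, $k\notin S$. Hence $|v^m|\le C|\mathbf\Pi\mathbf v|_\infty$ whenever $v^k\ge0$ for all $k\notin S$.

Let $\mathbf w\in N(\mathbf f)$ and let $\boldsymbol\eta$ be admissible for $\omega_\tau(\mathbf w)$. For $I\subset V$ of length $h/(2B)$, put $\mathbf u=\mathbf f(I)$, $\mathbf u'=\mathbf w(I)$ and $\mathbf v=\int_I\boldsymbol\eta\mathbf w$. Then $\Delta(\mathbf u,\mathbf u')\le C\tau$ and $D(\mathbf u',\mathbf v)\le\tau$. The first bound gives $|\mathbf\Pi\mathbf u'|_\infty\le Ch$, and then both give

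$$|\mathbf\Pi(\mathbf u'-\mathbf u)|_\infty+|\mathbf\Pi\mathbf v|_\infty\le C\sqrt{\tau h/n}=Ch^{\beta+1}.$$

The vectors $\mathbf u'-\mathbf u$ and $\mathbf u'-\mathbf u+\mathbf v$ are nonnegative outside $S$. So $|u'^m-u^m|+|v^m|\le Ch^{\beta+1}$. It follows that $u'^m\ge ch$ and $\min_I|\eta^m|\le|v^m|/u'^m\le Ch^\beta$. Now apply (15). □

## 6 Conclusion

Under the assumptions of Section 2, the local minimax error for the regression function of a mixture component has the order of the modulus (6). One estimator attains it without knowledge of the design or the smoothness. The examples show that adaptation to the design and automatic boundary correction, familiar from homogeneous samples, can both fail in mixtures.

The estimator is defined by polynomially many linear inequalities, but their number and the constants are too large for direct use. A fast implementation remains open. So do the removal of the logarithmic gap at fixed confidence levels, smoothness below one, and multivariate regressors.

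## References

[1] Baraud, Y.: Estimator selection with respect to Hellinger-type risks. Probab. Theory Relat. Fields **151**, 353–401 (2011)

[2] Catoni, O.: Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. Henri Poincaré Probab. Stat. **48**(4), 1148–1185 (2012)

[3] Cheng, M.-Y., Fan, J., Marron, J.S.: On automatic boundary corrections. Ann. Stat. **25**(4), 1691–1708 (1997)

[4] Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Ann. Stat. **19**(2), 633–667 (1991)

[5] Dychko, H., Maiboroda, R.: A generalized Nadaraya–Watson estimator for observations obtained from a mixture. Theory Probab. Math. Stat. **100**, 61–76 (2020)

[6] Fan, J.: Design-adaptive nonparametric regression. J. Am. Stat. Assoc. **87**, 998–1004 (1992)

[7] Fan, J., Ke, Z.T., Shi, Z.: Optimal demixing of nonparametric densities. arXiv:2603.27457 (2026)

[8] Feldman, V., McMillan, A., Sivakumar, S., Talwar, K.: Instance-optimal private density estimation in the Wasserstein distance. Adv. Neural Inf. Process. Syst. **37** (2024)

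[9] Gaïffas, S.: On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715 (2005)

[10] Horbunov, D., Maiboroda, R.: Cross-validation for local-linear regression by observations from mixture. Bull. Taras Shevchenko Natl. Univ. Kyiv, Ser. Phys. Math. **1**, 37–43 (2023) (in Ukrainian)

[11] Horbunov, D., Maiboroda, R.: Consistency of local linear regression estimator for mixtures with varying concentrations. Mod. Stoch. Theory Appl. (2024)

[12] Horbunov, D., Maiboroda, R.: Asymptotic normality of local linear regression estimator for mixtures with varying concentrations. Mod. Stoch. Theory Appl. (2025)

[13] Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Ann. Stat. **37**(5A), 2278–2300 (2009)

[14] Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**(3), 454–466 (1990)

[15] Ma, Y., Wang, Y.: Efficient distribution estimation for data with unobserved sub-population identifiers. Electron. J. Stat. **6**, 710–737 (2012)

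[16] Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. **24**(1) (2012)

[17] Nemirovski, A.: Topics in non-parametric statistics. In: Lectures on Probability Theory and Statistics (Saint-Flour, 1998). Lecture Notes in Math., vol. 1738. Springer, Berlin (2000)

[18] Schmidt-Hieber, J., Zamolodtchikov, P.: Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003 (2022)

[19] Sion, M.: On general minimax theorems. Pac. J. Math. **8**(1), 171–176 (1958)

[20] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

[21] Werner, H., Holzmann, H., Vandekerkhove, P.: Adaptive estimation in the supremum norm for semiparametric mixtures of regressions. Electron. J. Stat. **14**, 1816–1871 (2020)
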